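# Random Cut Forests on Six Points: The Price of Exact Deletion from a Bounded Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust random cut tree separates two points with probability proportional to their $L_1$ distance, and it keeps its distribution when a leaf is pruned. On a stream, each tree holds at most $n$ points. We ask how well other distances can be served under this restriction, by any distribution of trees that depends only on the sample and survives pruning. The *distortion* is the least $C$ such that the root separates $x$ from $y$ with probability at most $C\,\mathrm{dist}(x,y)$ divided by the diameter of the sample.

For $n\le4$, every metric admits distortion 1. For $n=5$, no bound holds for all metrics. For every $n\ge6$ and $2\le p\le\infty$, the optimal distortion on $\ell_p^d$ is $\Theta(d^{1/2-1/p})$, with absolute constants. The lower bound passes through two geometric facts. Consistent cut weights on five points of a normed space that reproduce the norm force every three-dimensional subspace into $L_1$. That condition in turn forces cotype 2.

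## A. Theorems 1–3: The Price of Pruning

Let $P(S)$ be the total side length of the bounding box of a sample $S$. The first cut of a robust random cut tree (Guha et al., 2016) separates $x,y\in S$ with probability

$$\frac{\|x-y\|_1}{P(S)}\le\frac{\|x-y\|_1}{\operatorname{diam}(S)}.$$

The stretch analysis of that paper (its Lemma 7) rests on this formula. Its stream algorithm rests on a second fact (its Lemma 4): after the leaf of a point is pruned, the tree is distributed as if the point had never been there.

Either property alone is easy to obtain in any metric. For the first, split $S$ by a ball centered at an endpoint of a diameter, with radius uniform in $[0,\operatorname{diam}(S))$. For the second, ignore the geometry. We study the cost of having both when the sample is small. A tree never sees more than $n$ points, so one might expect that cost to be bounded in terms of $n$. This holds for $n\le4$ and fails for every larger $n$.

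### A.1. Definitions and Results

A *tree* on $S$ is a family of nonempty subsets, called clusters, that contains $S$ and all singletons, and in which any two members are nested or disjoint. It need not be binary. Its *restriction* to $S'\subseteq S$ consists of the nonempty intersections of its clusters with $S'$; this is what pruning leaves. The root *separates* distinct points $x,y$ if $S$ is the only cluster containing both.

**Definition 1** *A prunable forest of capacity $n$ on a metric space $X$ assigns a distribution $\mu_S$ on trees to each nonempty $S\subseteq X$ with $|S|\le n$. For $S'\subseteq S$, the restriction of a tree drawn from $\mu_S$ must have law $\mu_{S'}$. The distortion is the least $C$ such that, for all such $S$ and distinct $x,y\in S$,*

$$\Pr_{\mu_S}[\text{the root separates }x,y]\le C\,\frac{\mathrm{dist}(x,y)}{\operatorname{diam}(S)}.$$

*Let $\tau_n(X)$ be the infimum of the distortions of such forests.*

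We do not assume that cuts are hyperplanes, that the construction is recursive, or that it is computable. The quantity $\tau_n$ is nondecreasing in $n$, and two-point samples show that $\tau_2\ge1$.

**Theorem 1** *There is an absolute constant $c>0$ such that for all $n\ge6$, $d\ge1$ and $2\le p\le\infty$,*

$$c\,d^{1/2-1/p}\le\tau_n(\ell_p^d)\le d^{1/2-1/p}.$$

*For $1\le p\le2$ and $n\ge2$, $\tau_n(\ell_p^d)=1$.*

Thus, on $\ell_p^d$, a forest designed for six points is at most a constant factor better than one that works for every sample size.

For a general norm, the capacity determines the dimension of the subspaces that matter. Say that a normed space *embeds* if it is linearly isometric to a subspace of $L_1$. Let $\kappa_k(X)$ be the infimum of those $C$ for which some norm $N$, with $\|\cdot\|\le N\le C\|\cdot\|$, makes every subspace of dimension at most $k$ embed.

**Theorem 2** *For every real normed space $X\neq\{0\}$ and every $n\ge6$,*

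$$\tfrac14\,\kappa_{n-3}(X)\le\tau_n(X)\le\kappa_{n-1}(X).$$

*If $\tau_6(X)<\infty$, then $X$ has Gaussian cotype 2.*

**Theorem 3** *Every metric space with at least two points has $\tau_4=1$. In contrast, $\tau_5(\ell_\infty^d)\to\infty$ as $d\to\infty$.*

**Remark:** We obtain no rate of growth for $n=5$. The lower bounds above also use pairs that are arbitrarily close relative to the diameter. Section C treats a guarantee at one fixed distance ratio, where the answer does depend on $n$.

### A.2. Related Work

The closest result is Proposition 1 of Guha (2026). It considers recursive rules that choose a coordinate according to the box widths and then a uniform threshold. Among these, only weighted $L_1$ rules survive deletion. Nagel & Biehler (2015) prove a related uniqueness theorem for cell division processes. These results identify the consistent members of a given family of rules. They do not bound what an arbitrary rule can achieve on a small sample. Coester & Huang (2026) give lower bounds for dynamic embeddings with few live points, but those concern trees with edge lengths, and ours have none.

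The exponent $1/2-1/p$ is familiar from sketching (Bar-Yossef et al., 2004), and Andoni et al. (2015) derive embeddings from sketches of norms. A sketch is one random object defined on the whole space, which a forest of capacity six does not supply. The cut systems used below are Sherali–Adams solutions. Charikar et al. (2009) show that such solutions can be far from any global distribution of cuts.

Several techniques are borrowed.

- The upper bounds run the recursion of Guha et al. with general cuts, as in the tessellations of Nagel & Weiss (2005).
- Averaging by invariant means follows Aharoni et al. (1985).
- Passing to small scales to obtain cuts that respect lines follows Cheeger & Kleiner (2010) and Lee & Raghavendra (2010).
- Lemma 3 is a higher-dimensional relative of the planar Crofton formulas of Ambartzumian (1976) and Alexander (1978).
- Lemma 4 is a quantitative form of the idea behind the second derivative test (Koldobsky, 2005). Under its hypothesis, Dor (1976) and Maurey & Pisier (1976) already give cotype $2+\varepsilon$. We know of no earlier proof of the endpoint.

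### A.3. From Trees to Cuts

A *pattern* on $S$ is a nonconstant map $\sigma:S\to\{+,-\}$.

**Definition 2** *A cut system of capacity $n$ gives a weight $\nu_S(\sigma)\ge0$ to every pattern on every set $S$ with $|S|\le n$. For $S'\subseteq S$, the weight of a pattern on $S'$ must equal the total weight of its extensions to $S$. The metric $\nu(x,y)$ of the system is the total weight of the two patterns on $\{x,y\}$.*

**Lemma 1** *(i) If $X$ has a cut system of capacity $n$ with $\mathrm{dist}\le\nu\le C\,\mathrm{dist}$, then $\tau_n(X)\le C$. (ii) If all subspaces of $(X,N)$ of dimension at most $n-1$ embed, then $X$ has a cut system of capacity $n$ with metric $N(x-y)$.*

**Lemma 2** *Suppose a normed space has a prunable forest of capacity $n\ge6$ and distortion $C$. Then it has a cut system of capacity $n-1$ with metric $N(x-y)$, where $N$ is a norm and $\frac12\|\cdot\|\le N\le2C\|\cdot\|$.*

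**Lemma 3** *If $N$ is a norm and $N(x-y)$ is the metric of a cut system of capacity $k+2$, then all subspaces of $(X,N)$ of dimension at most $k$ embed.*

**Lemma 4** *Suppose all subspaces of $(X,N)$ of dimension at most three embed. Then for any $x_1,\dots,x_d\in X$ and independent standard Gaussians $g_i$,*

$$\Big(\sum_iN(x_i)^2\Big)^{1/2}\le\sqrt\pi\;\mathbb E\,N\Big(\sum_ig_ix_i\Big)\le A\max_{\pm}N\Big(\sum_i\pm x_i\Big),$$

*where $A$ is an absolute constant.*

**Proof of Theorems 1 and 2:** Lemma 1 gives $\tau_n\le\kappa_{n-1}$. Given a forest of distortion $C$, Lemmas 2 and 3 show that the norm $2N$ witnesses $\kappa_{n-3}\le4C$. The first inequality of Lemma 4 is Gaussian cotype 2 for $N$, and hence for the original norm. This proves Theorem 2.

On $\ell_p^d$, apply Lemma 4 to the coordinate vectors. It gives $\sqrt d/2\le2AC\,d^{1/p}$, which is the lower bound of Theorem 1. The upper bounds follow from Lemma 1, because $\ell_p^d$ embeds for $p\le2$, and $\|u\|_p\le\|u\|_2\le d^{1/2-1/p}\|u\|_p$ for $p\ge2$. □

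## B. Omitted Proofs

We use two classical facts about a finite-dimensional normed space $(E,N)$.

- $E$ embeds if and only if every finite subset of $E$ is isometric to a subset of $L_1$ (Bretagnolle et al., 1966).
- If $E$ embeds, then $N(u)=\int|\xi(u)|\,d\omega(\xi)$ for a unique even measure $\omega$ on the unit sphere of $E^*$ (Schneider, 2014, Section 3.5).

### B.1. Proof of Lemma 1

**Proof:** For part (i), let $P(S)$ now denote the total weight of the patterns on $S$. Split $S$ by $\sigma$ with probability $\nu_S(\sigma)/P(S)$, and recurse independently on the two parts. The root separates $x,y$ with probability $\nu(x,y)/P(S)$, and $P(S)\ge\operatorname{diam}(S)$.

Prunability follows by induction on $|S|$, as in Guha et al. Let $S'=S\setminus\{z\}$ have at least two points.

(a) If $\sigma$ is constant on $S'$, it isolates $z$, and the rest of the tree is drawn from $\mu_{S'}$.

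(b) Conditioned on the opposite event, $\sigma|_{S'}$ has law $\nu_{S'}/P(S')$. One part does not contain $z$, and the induction hypothesis applies to the other.

For part (ii), let $\omega$ represent $N$ on the span of $S-S$, and put

$$\nu_S(\sigma)=\int\Big(\min_{\sigma(x)=+,\ \sigma(y)=-}\xi(x-y)\Big)_+\,d\omega(\xi).$$

This is the measure of the oriented hyperplanes $\{\xi=t\}$ that induce $\sigma$. The integrand is positively homogeneous in $\xi$. By uniqueness of $\omega$, its integral is therefore unchanged if we use the representing measure of a larger subspace that embeds. Hence the weights are consistent. Their metric is $\int|\xi(x-y)|\,d\omega=N(x-y)$. □

### B.2. Proof of Lemma 2

Write $xy|z$ if some cluster contains $x$ and $y$ but not $z$. The points may coincide. This event depends only on the restriction to $\{x,y,z\}$. By prunability, every combination of such events that involves at most $n$ points has a well-defined probability.

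Put $\rho_z(x,y)=\Pr[\text{not }xy|z]$, and call $z$ the *observer*. For three distinct points, this is the probability that the root of their tree separates $x,y$. Since $C\geq1$, we have in all cases

$$\rho_z(x,y)\le C\,\frac{\mathrm{dist}(x,y)}{\mathrm{dist}(x,z)}\qquad(x\ne z).\tag{1}$$

Clusters through a common point are nested. This has two consequences. For fixed $z$, the relation $xy|z$ is an equivalence relation on the other points, and its classes are clusters. Also, $0w|v$ and $0v|w$ exclude each other, so

$$\rho_v(0,w)+\rho_w(0,v)\ge1.\tag{2}$$

**Proof:** *Step 1: translation invariance.* Every abelian group has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on its bounded functions. Fix one for $(X,+)$. Replace $\mu_S$ by the mean over $b$ of $\mu_{S+b}$, translated back to $S$. This preserves prunability and does not increase the distortion. So we may assume that the forest is translation invariant.

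*Step 2: comparing scales.* Fix $v\ne0$. Label a point $x$ by two clusters: the largest that contains $x$ but not $x+v$, and the largest that contains $x+v$ but not $x$. These are two children of one node. Hence $x$ and $y$ have the same label exactly when both $xy|(x+v)$ and $(x+v)(y+v)|x$ hold. Write $x\approx_vy$ for this equivalence relation, and let $\Phi_v(u)=\Pr[0\not\approx_vu]$. By translation invariance,

$$\rho_v(0,u)\le\Phi_v(u)\le\rho_v(0,u)+\rho_{-v}(0,u).\tag{3}$$

Transitivity, in the tree on $0,u,u+u'$ and their three translates by $v$, gives $\Phi_v(u+u')\le\Phi_v(u)+\Phi_v(u')$. This uses six points. For every positive integer $M$ it follows that

$$\rho_v(0,w)\le M\big(\rho_v(0,w/M)+\rho_{-v}(0,w/M)\big).\tag{4}$$

*Step 3: choosing the observer.* Let $W$ be a finite set of unit vectors. By (2), if $v,w$ are drawn independently from one distribution on $W$, then $\mathbb E\rho_v(0,w)\ge\frac12$. The minimax theorem therefore gives a distribution $\pi$ on $W$ with

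$$\mathbb E_{v\sim\pi}\,\rho_v(0,w)\ge\tfrac12\qquad\text{for all }w\in W.\tag{5}$$

We also need continuity in the observer. On the event $vv'|0$, a cluster through $0$ contains both or neither of $v,v'$. So (1) gives

$$|\rho_v(0,w)-\rho_{v'}(0,w)|\le\rho_0(v,v')\le C\|v-v'\|/\|v\|.\tag{6}$$

*Step 4: a cut system.* Let $|S|\le n-1$ and $z\notin S$. Give independent fair signs to the classes of the relation $xy|z$ on $S$, and let $Q_z(S,\sigma)$ be the probability of the pattern $\sigma$. These weights are consistent in $S$, and their metric is $\rho_z/2$.

Let $\operatorname{Lim}$ be the limit along a fixed free ultrafilter on the positive integers. Define

$$\alpha_S(\sigma)=\operatorname*{mean}_b\ \operatorname*{Lim}_M\ 2M\,\mathbb E_{v\sim\pi}\big[Q_{v+b/M}(S/M,\sigma)+Q_{-v-b/M}(S/M,\sigma)\big].$$

For fixed $b$ and large $M$, the observers lie outside $S/M$. By (1), the inner limit is at most $2C\operatorname{diam}(S)$ for every $b$, so the mean is defined. Thus $\alpha$ is a cut system of capacity $n-1$.

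Translating $S$ by $a$ amounts to replacing $b$ by $b-a$ in the first term and by $b+a$ in the second. So $\alpha$ is translation invariant. Its metric has the form $\varphi(x-y)$, where $\varphi$ is even and subadditive, and $\varphi\le2C\|\cdot\|$ by (1). Apply (4) with observer $v+b/M$, then (6), then (5). This gives $\varphi(w)\ge\frac12$ for all $w\in W$.

*Step 5: a norm.* For $s,t>0$, subadditivity gives

$$\varphi(su)\le\lfloor s/t\rfloor\,\varphi(tu)+2Ct\|u\|.$$

Hence $N(u)=\lim_{t\downarrow0}\varphi(tu)/t$ exists and equals $\sup_{t>0}\varphi(tu)/t$. It is a seminorm, and $\varphi\le N\le2C\|\cdot\|$. The weights $\operatorname{Lim}_M M\alpha_{S/M}$ form a cut system with metric $N(x-y)$.

Finally, consider all cut systems of capacity $n-1$ whose metric comes from a seminorm $N\le2C\|\cdot\|$. They form a compact set in the product topology, since each weight on $S$ is at most $2C\operatorname{diam}(S)$. We have shown that any finitely many of the closed conditions $N(w)\ge\frac12$, for $\|w\|=1$, can be met in this set. So all of them can be met at once. □

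### B.3. Proof of Lemma 3

A *dissection* of a $k$-dimensional polyhedron is a finite family of $k$-simplices with disjoint interiors whose union is the polyhedron. A *bisection* splits one simplex in two by a hyperplane containing one of its $(k-2)$-faces. We use the following theorem of Ludwig & Reitzner (2006): any two dissections of a polyhedron are connected by finitely many bisections and inverse bisections.

**Proof:** It suffices to treat a subspace $E=\mathbb R^k$ with $k\ge2$. We must show that every finite set $F\subset E$ is isometric to a subset of $L_1$. We may assume that $F$ affinely spans $E$.

*Collinear points.* If $y$ lies strictly between $x$ and $z$, then

$$0=\nu(x,y)+\nu(y,z)-\nu(x,z)=2\big(\nu_{\{x,y,z\}}(+,-,+)+\nu_{\{x,y,z\}}(-,+,-)\big).$$

So these two patterns, and all their extensions, have weight zero. They are the only sign vectors on the three points that no affine function realizes.

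*Weights of cones.* Let $V$ be the $(k+1)$-dimensional space of affine functions on $E$. A linear functional on $V$ has the form

$$\ell(f)=\langle a,\nabla f\rangle+sf(0).$$

Call it *finite* if $s\ne0$. In that case $\ell(f)=sf(a/s)$, so the half-space $\ell\ge0$ prescribes the sign of $f$ at the point $a/s$.

A simplicial cone $\Delta=\{\ell_0,\dots,\ell_k\ge0\}$ with finite $\ell_i$ thus corresponds to $k+1$ affinely independent points $S$ with signs $\sigma$. The signs are all equal exactly when $\Delta$ contains a nonzero constant function. When it does not, put $w(\Delta)=\nu_S(\sigma)\ge0$.

*Additivity under bisection.* Bisect a cross-section of such a cone $\Delta$. After renumbering and rescaling, the new hyperplane is $\ell=\ell_0-\ell_1=0$. The two halves are

$$\Delta'=\{\ell,\ell_1,\ell_2,\dots,\ell_k\ge0\},\qquad\Delta''=\{\ell_0,-\ell,\ell_2,\dots,\ell_k\ge0\}.$$

Suppose $\ell$ is finite. Then $\ell_0,\ell_1,\ell$ correspond to three distinct collinear points, and only $k+2$ points are involved in all.

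Let $[\epsilon_0\epsilon_1\epsilon]$ be the weight of the pattern that gives $\ell_0,\ell_1,\ell$ these signs and gives $\ell_2,\dots,\ell_k$ the sign $+$. Since $\ell_0=\ell_1+\ell$, no affine function realizes $(-,+,+)$ or $(+,-,-)$. So both have weight zero. By consistency,

$$w(\Delta')=[{+}{+}{+}]+[{-}{+}{+}],\qquad w(\Delta'')=[{+}{+}{-}]+[{+}{-}{-}],\qquad w(\Delta)=[{+}{+}{+}]+[{+}{+}{-}].$$

Hence $w(\Delta)=w(\Delta')+w(\Delta'')$.

*Decomposing the metric.* The hyperplanes $\{f(x)=0\}$, for $x\in F$, divide $V$ into pointed cones. Triangulate these into simplicial cones, which we call *pieces*. The interior of each piece determines a sign vector on $F$.

For each pair $x\ne y$ in $F$, choose an affine basis $B\subseteq F$ containing both points. For each pattern $\sigma$ on $B$ that separates $x,y$, the corresponding cone $\Delta(B,\sigma)$ is dissected by pieces. Apply the Ludwig–Reitzner theorem to a cross-section of this cone, and fix a sequence of moves from the trivial dissection to this one. Every cone in the sequence lies in $\Delta(B,\sigma)$, so none contains a nonzero constant.

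Only finitely many functionals occur in all these sequences. Suppose first that they are all finite. Then $\nu_B(\sigma)$ is the total weight of the pieces in $\Delta(B,\sigma)$. Summing over $\sigma$,

$$N(x-y)=\sum_{\text{pieces }\Delta\text{ whose signs separate }x,y}w(\Delta).$$

So $N$ on $F$ is a nonnegative combination of cut metrics, as required.

In general, apply the linear automorphism $(a,s)\mapsto(a,s+\langle\zeta,a\rangle)$ to all the functionals, for a small generic vector $\zeta$. This preserves the dissections and the moves, and it makes every functional finite. It carries $x\in F$ to $x/(1+\langle\zeta,x\rangle)$ without changing signs. The preceding argument applies to the perturbed set. Let $\zeta\to0$, and use the fact that the cone generated by the cut metrics on $F$ is closed. □

### B.4. Proof of Lemma 4

**Proof:** Assume that the $x_i$ are nonzero. Put

$$G=\sum_ig_ix_i,\qquad m=\mathbb EN(G),\qquad h_i(t)=\mathbb EN(G+tx_i)-m.$$

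Each $h_i$ is smooth and even, and $|h_i(t)|\le|t|N(x_i)$. In particular $h_i(t)/t^2$ is bounded. Differentiating the Gaussian density gives $h_i''(0)=\mathbb E[(g_i^2-1)N(G)]$. Differentiating the identity $\mathbb EN(sG)=sm$ at $s=1$ in the same way gives

$$\sum_ih_i''(0)=m.\tag{7}$$

We bound each term from below using three-dimensional subspaces. Let $G',G''$ be independent copies of $G$, and let $\gamma_1,\gamma_2$ be further independent standard Gaussians. Put $Y=\gamma_1G'+\gamma_2G''$. Then $Y$ has the law of $RG$, where $R=(\gamma_1^2+\gamma_2^2)^{1/2}$ is independent of $G$. Note that $\mathbb ER=\mathbb E[1/R]=\lambda$, where $\lambda=\sqrt{\pi/2}$. Define

$$H(t)=\mathbb E\big[N(Y+tx_i)-N(Y)\big]=\mathbb E\big[R\,h_i(t/R)\big].$$

We claim that $H(t)/t^2$ is nonincreasing for $t>0$. Condition on $G',G''$, and represent $N$ by a measure $\omega$ on the dual of $\operatorname{span}(G',G'',x_i)$. Each $\xi(Y)$ is then a centered Gaussian. So it suffices to consider

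$$\psi(t)=\mathbb E|s\gamma_1+t|-\mathbb E|s\gamma_1|.$$

For $s>0$, the function $\psi''$ is twice a centered Gaussian density, and $\psi(t)/t^2=\int_0^1(1-r)\psi''(rt)\,dr$ is nonincreasing. For $s=0$, the ratio is $1/t$. This proves the claim.

By dominated convergence, $H(t)/t^2\to\lambda h_i''(0)/2$ as $t\downarrow0$. By Jensen's inequality, $H(t)\ge tN(x_i)-\lambda m$. Taking $t=2\lambda m/N(x_i)$ and using the claim,

$$\frac{\lambda\,h_i''(0)}2\ge\frac{N(x_i)^2}{4\lambda m},\qquad\text{that is,}\qquad h_i''(0)\ge\frac{N(x_i)^2}{\pi m}.$$

Together with (7), this proves the first inequality of the lemma.

The second follows by a standard comparison, which we include. Let $r=\max_\pm N(\sum\pm x_i)$. By convexity, $N(\sum a_ix_i)\le r\max_i|a_i|$. Write

$$G=\int_0^\infty Y_t\,dt,\qquad Y_t=\sum_i\operatorname{sign}(g_i)\,\mathbf 1[|g_i|>t]\,x_i.$$

Fix $t$, and let $q=\Pr[|g_1|>t]$ and $L=\lfloor1/q\rfloor$. Assign each index independently to at most one of $L$ groups, with probability $q$ for each group, and give it a fair sign. The signed group sums $y_1,\dots,y_L$ each have the law of $Y_t$. Apply the first inequality to them, with fresh Gaussians $\gamma_j$:

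$$\sqrt L\;\mathbb EN(Y_t)\le\mathbb E\Big(\sum_jN(y_j)^2\Big)^{1/2}\le\sqrt\pi\,r\,\mathbb E\max_{j\le L}|\gamma_j|\le r\sqrt{2\pi\ln(2L)}.$$

Since $L\ge\frac12e^{t^2/2}$, integrating over $t$ gives $m=O(r)$. □

### B.5. Proof of Theorem 3

**Proof:** Every four-point metric is a nonnegative combination of cut metrics. On two or three points this combination is unique (Deza & Laurent, 1997). Choose a decomposition for each set of at most four points, and divide the weight of each cut equally between its two patterns. Uniqueness makes these choices consistent. Lemma 1(i) now gives $\tau_4=1$.

For the second statement, note that $\tau_5(\ell_\infty^d)$ is nondecreasing in $d$, and suppose that it stays below $C$. Every finite metric space is isometric to a subset of some $\ell_\infty^d$. So each has a forest of capacity five and distortion at most $C$.

*Step 1: invariance.* By Solecki (2005), every finite metric space $A$ lies in a finite metric space $B$ such that each isometry between subsets of $A$ extends to an isometry of $B$. Averaging a forest on $B$ over its isometry group gives a forest on $A$ in which $\mu_S$ depends only on the distances in $S$.

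By compactness, there is one such rule for all metrics on at most five points. Averaging over rescalings with an invariant mean also makes it scale invariant. We use the notation $\rho$ of Section B.2, which satisfies (1) and the triangle inequality.

*Step 2: close pairs.* For $|\theta|\le1$, let $g_\theta(t)$ be the value of $\rho_s(a,b)$ when

$$\mathrm{dist}(s,a)=1,\qquad\mathrm{dist}(s,b)=1+\theta t,\qquad\mathrm{dist}(a,b)=t.$$

Three collinear points give $g_\theta(t+t')\le g_\theta(t)+g_\theta(t'/(1+\theta t))$ for small $t,t'$. So $g_\theta$ is subadditive in the variable $\int_0^tdr/(1+\theta r)$. Also $g_\theta(t)\le Ct$. As in Step 5 of Section B.2, the limit $F(\theta)=\lim_{t\downarrow0}g_\theta(t)/t$ exists.

By scale invariance, suppose that $\mathrm{dist}(a,b)=\varepsilon$, that $\mathrm{dist}(s,b)-\mathrm{dist}(s,a)=\theta\varepsilon$, and that $\mathrm{dist}(s,a)\to D>0$ as $\varepsilon\to0$. Then

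$$\rho_s(a,b)=\varepsilon F(\theta)/D+o(\varepsilon).\tag{8}$$

The function $f=g_0$ is $C$-Lipschitz on $[0,1]$, by the triangle inequality. It has $f(0)=0$, and $f(1)\ge\frac23$ by the symmetry of an equilateral triple. Fix $D\in(0,1)$ at which $f'(D)$ exists and is positive.

*Step 3: cutting two pairs at once.* Let $J(ab;uv)$ be the probability that the tree on $\{a,b,u,v\}$ has a two-point cluster with one point from $\{a,b\}$ and one from $\{u,v\}$. On this event, the smallest cluster containing $a,b$ contains $u$ or $v$. We claim that, for five distinct points,

$$J(ac;uv)\ge J(ab;uv)+J(bc;uv)-2\sum_{s\in\{u,v\}}\big(\rho_s(a,b)+\rho_s(b,c)-\rho_s(a,c)\big).\tag{9}$$

Call the five-point tree *bad* if, for some $s\in\{u,v\}$, both $ab|s$ and $bc|s$ fail. The sum in (9) bounds the probability of a bad tree.

Suppose the tree is not bad and the event of $J(ab;uv)$ occurs. The smallest clusters containing $a,b$ and $b,c$ are nested, and the first contains $u$ or $v$. So the second contains neither. It is therefore strictly smaller than the first, and equals $\{b,c\}$. Hence the event of $J(ac;uv)$ occurs and that of $J(bc;uv)$ does not. The same reasoning applies with $a$ and $c$ exchanged. This proves (9).

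*Step 4: a lower bound on $J$.* Let $\eta>0$ and $|\theta|+\eta\le1$. Take collinear points $y,x,z$ with consecutive distances $\varepsilon$, and two points $u,v$ at distance $\varepsilon$. For small $\varepsilon$, the following cross distances complete a metric.

| | $y$ | $x$ | $z$ |
|---|---|---|---|
| $u$ | $D-\theta\varepsilon$ | $D+\eta\varepsilon$ | $D+\theta\varepsilon$ |
| $v$ | $D-\theta\varepsilon$ | $D$ | $D+\theta\varepsilon$ |

By (8) and the triangle inequality for $\rho_u$, the second difference

$$e(\eta)=F(\theta+\eta)+F(\theta-\eta)-2F(\theta)$$

is nonnegative. So $F$ is bounded and midpoint convex, and hence convex. Fix $\theta\in(-1,1)$ at which $F$ is differentiable. Then $e(\eta)=o(\eta)$, and we can fix $\eta$ so that

$$\beta=\tfrac12f'(D)\eta-2e(\eta)/D>0.$$

Consider the four points $y,x,u,v$ together with an observer $o$ at distance 1 from each. Write $a\sim b$ for $ab|o$, and put

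$$Z=\mathbf 1[x\sim v]+\mathbf 1[y\sim u]-\mathbf 1[x\sim u]-\mathbf 1[y\sim v].$$

Then $\mathbb EZ=f(D+\eta\varepsilon)-f(D)$ and $Z\le2$. Moreover $Z=0$ if $x\sim y$ or $u\sim v$. So $Z>0$ implies that $\{x,v\}$ or $\{y,u\}$ is a class, and therefore a cluster. Thus

$$J(yx;uv)\ge\tfrac12f'(D)\eta\varepsilon-o(\varepsilon).$$

Apply (9) to $y,x,z$. By (8), the sum in (9) equals $\varepsilon e(\eta)/D+o(\varepsilon)$. Therefore

$$J(yz;uv)\ge\beta\varepsilon-o(\varepsilon).\tag{10}$$

*Step 5: the contradiction.* Fix an integer $L$. Keep $y,z$, and take points $u_0,\dots,u_L$ with

$$\mathrm{dist}(u_i,u_j)=|i-j|\varepsilon,\qquad\mathrm{dist}(y,u_i)=D-\theta\varepsilon,\qquad\mathrm{dist}(z,u_i)=D+\theta\varepsilon.$$

Each quadruple $(y,z,u_i,u_{i+1})$ is isometric to $(y,z,u,v)$, so (10) applies to it.

Apply (9) to $u_0,u_i,u_{i+1}$, with observers $y,z$. By (8) with slope zero, the sum in (9) is $o(\varepsilon)$. Induction on $i$ gives $J(yz;u_0u_L)\ge L\beta\varepsilon-o(\varepsilon)$. On the other hand, (1) gives

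$$J(yz;u_0u_L)\le\rho_{u_0}(y,z)+\rho_{u_L}(y,z)\le4C\varepsilon/D+o(\varepsilon).$$

These bounds are incompatible when $L>4C/(\beta D)$. □

## C. Distortion and Resolution

An anomaly detector may need less than bounded distortion. It may be enough that, among three points, an obvious outlier is usually split off first. Say that a prunable forest has *resolution* $K>1$ if

$$\Pr[xy|z]\ge9/10\quad\text{whenever }x\ne z\text{ and }\mathrm{dist}(x,z)\ge K\,\mathrm{dist}(x,y).$$

For this guarantee a small sample does help. For fixed $p>2$, the optimal resolution on $\ell_p^d$ is exponential in $\min(n,\log d)$.

**Theorem 4** *Let $n\ge3$ and $2\le p\le\infty$. Every prunable forest of capacity $n$ and resolution $K$ on $\ell_p^d$ has*

$$K\ge\tfrac1{24}\min\big(d,\,2^{n/16}\big)^{1/2-1/p}.$$

*Resolution $10\,d^{1/2-1/p}$ is attainable on $\ell_p^d$, and resolution $2^{5n}$ is attainable on every metric space.*

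**Proof:** By (1), distortion $C$ gives resolution $10C$. This yields the first upper bound.

For the second, Deza & Maehara (1990) show that $\mathrm{dist}^{\,\delta}$, with $\delta=0.72/n$, is Euclidean on any set of at most $n$ points. Euclidean realizations are unique up to isometry. So the hyperplane weights of Section B.1 form a cut system with metric $\mathrm{dist}^{\,\delta}$. Lemma 1(i) and (1) then give $\rho_z(x,y)\le K^{-\delta}$ at distance ratio $K$, and this is at most $1/10$ for $K=2^{5n}$.

For the lower bound, let

$$j=\min(\lfloor\log_2d\rfloor,\lfloor n/16\rfloor),\qquad q=2^j,\qquad m=4j.$$

It suffices to prove $K\ge q^{1/2-1/p}/16$, which is trivial unless $q>256$. Steps 1 and 2 of Section B.2 do not use the distortion bound, and Step 1 preserves resolution. So we may use $\approx_v$ and $\Phi_v$. For $v=0$, let $\approx_0$ be equality.

Take any points $a_1,\dots,a_m,b_1,\dots,b_m$. Together with their translates by $v$ they number at most $4m\le n$, so $\approx_v$ partitions them. A class with $r$ of the $a_i$ and $s$ of the $b_i$ satisfies $2rs\le r^2+s^2$. Summing over classes and taking expectations,

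$$2\sum_{i,l}\Phi_v(a_i-b_l)\ge\sum_{i,l}\Phi_v(a_i-a_l)+\sum_{i,l}\Phi_v(b_i-b_l).$$

Let $Z(I,r)$ be the random vector whose coordinates in $I$ are independent sums of $r$ fair signs, and whose other coordinates vanish. For disjoint $I,I'$, draw the $a_i$ from $Z(I,r)$ and the $b_l$ from $Z(I',r)$, all independently. The inequality becomes

$$\mathbb E\Phi_v(Z(I\cup I',r))\ge\Big(1-\frac1m\Big)\frac{\mathbb E\Phi_v(Z(I,2r))+\mathbb E\Phi_v(Z(I',2r))}2.$$

Start from $u=Z(\{1,\dots,q\},1)$ and halve the index sets $j$ times. Since $(1-1/m)^j\ge\frac34$, we obtain

$$\mathbb E\Phi_v(u)\ge\tfrac34\,\mathbb E\Phi_v(w),$$

where $w=Z(\{i\},q)$ for a uniformly random $i\le q$.

Now let $v$ be an independent copy of $w$. By (2) and (3), $\Phi_v(w)+\Phi_w(v)\ge1$ unless $v=w=0$. A sum of $q$ fair signs takes each value with probability at most $q^{-1/2}$. Hence

$$\mathbb E\Phi_v(u)\ge\tfrac38(1-1/q)>0.37.$$

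On the other hand, $\|u\|_p=q^{1/p}$. So (3) gives $\Phi_v(u)\le\frac15$ whenever $\|v\|_p\ge Kq^{1/p}$. Therefore

$$0.17\le\Pr\big[\|v\|_p<Kq^{1/p}\big]\le\frac{Kq^{1/p}+1}{\sqrt q}\le\frac{2Kq^{1/p}}{\sqrt q},$$

which gives $K\ge q^{1/2-1/p}/16$. □

Two questions remain open. We do not know how fast $\tau_5(\ell_\infty^d)$ grows, or whether $\tau_5(\ell_p^d)$ is bounded in $d$ for fixed $2<p<\infty$. We also do not know whether $\kappa_k(X)=O(\kappa_3(X))$ holds uniformly in $k$ and $X$. By Theorem 2, that would mean that six points determine the price of pruning, up to a constant, for every norm.
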